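# INFEASIBLE-INTERIOR-POINT METHODS FOR THE $P_*(\kappa)$-MATRIX LCP WITH SMALL SEPARATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two methods for solvable $P_*(\kappa)$-matrix linear complementarity problems. Both assume known bounds on $\kappa$ and on the size of a solution, and a given decomposition of the sparsity pattern. We count real arithmetic operations, and $L$ denotes a logarithmic accuracy factor. For a splitting of depth $h$, the first method needs $O(n^3(c\ln(3n(1+\kappa)))^hL)$ operations. For fixed treewidth or fixed upper bandwidth, this is $n^{O(\ln\ln n)}(1+\kappa)^{\delta}L$ for every fixed $\delta>0$. The second method is randomized. For treewidth $w$ it needs $O(nw^3\ln^3(2n)\sqrt{1+\kappa}\,L)$ expected operations.

AMS Subject Classification: 90C33, 90C51, 65F50, 65Y20.

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ with

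$$s=Mx+q,\qquad x^Ts=0,\qquad (x,s)\ge0. \tag{1.1}$$

Following Kojima et al. [14], we write $M\in P_*(\kappa)$ when

$$u^TMu\ge-4\kappa\sum_i\big(u_i[Mu]_i\big)_+\qquad\forall u\in\mathbb R^n. \tag{1.2}$$

The least such $\kappa\ge0$ is the *handicap* of $M$. An *$\varepsilon$-solution* is a pair $(x,s)\ge0$ with $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

In the following account, $L$ is a logarithmic factor whose exact form varies between papers. The method of [14] takes $O((1+\kappa)\sqrt nL)$ iterations. Ji and Potra [11] obtained $O((1+\kappa)^2nL)$ iterations from large infeasible starting points, and the same order appears in the recent work of Lee and Yun [15]. Ma, Végh and Vladu [16] recently reduced the number of linear systems to

$$O\big(\min\{\sqrt n\,(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\,L\big).$$

E.-Nagy and Végh [7] showed that, at an additional polynomial cost, the handicap can be replaced by its infimum over row scalings.

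All these bounds contain a power of the handicap, and sparsity does not keep the handicap small. Even after optimal scaling, it is unbounded on $3\times3$ matrices [7, Proposition 1.6]. In addition, every iteration touches every variable. Thus, even for a pentadiagonal matrix, the bound of [16] amounts to $\min\{n^{3/2}(1+\kappa),\,n^{17/8}\sqrt{1+\kappa}\}L$ operations.

More is known in special cases. Tridiagonal and Hessenberg $P$-matrix problems are polynomially solvable [9]. Linear programs [4] and convex quadratic programs [10] of small treewidth can be solved in nearly linear time.

The present paper improves the dependence on $\kappa$, and separately the dependence on $n$, for $P_*(\kappa)$-matrices with small separators. We use two measures of structure. The first is the treewidth of the graph that joins $i\ne j$ whenever $M_{ij}\ne0$ or $M_{ji}\ne0$.

The second measure is defined recursively. The empty set has depth $0$. A *splitting of depth at most $h$* of an index set $J$ consists of:

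- a partition of $J$ into blocks $C_1,\dots,C_k$ with $M_{C_aC_b}=0$ for $a<b$;
- for each block $C$, an index $i_C\in C$ and a splitting of $C\setminus\{i_C\}$ of depth at most $h-1$.

The splitting is *symmetric* if, in all its partitions, $M_{C_aC_b}=0$ for $a\ne b$. A splitting of $M$ is a splitting of $\{1,\dots,n\}$. Up to an additive unit, the least depth is Eggan's cycle rank [6]. In the symmetric case it is the least height of an elimination forest.

We assume throughout that $M\in P_*(\kappa)$ for a known $\kappa$, that (1.1) has a solution $(x^*,s^*)$, and that a number $\rho\ge\max\{1,2\|x^*\|_\infty\}$ is known. The last assumption corresponds to the large starting point of [11]. For $0<\varepsilon\le1$ we put

$$\Gamma=1+\rho\|M\|_\infty+\|q\|_\infty,\qquad \ell=\ln(3n(1+\kappa)),\qquad L=\ell+\ln(\rho\Gamma/\varepsilon).$$

Our results are as follows.

1. Given a splitting of depth $h$, a deterministic method finds an $\varepsilon$-solution in $O(L)$ iterations and $O(n^3(c\ell)^hL)$ operations, where $c$ is an absolute constant. For a symmetric splitting it needs $O(n(c\ell)^hL)$ operations (Theorem 3.1). For fixed depth, the handicap therefore enters only through a power of its logarithm.
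2. Suppose the treewidth is fixed, or the upper bandwidth is fixed and the lower triangle is arbitrary. Then the same method needs $n^{O(\ln\ln n)}(1+\kappa)^\delta L$ operations for every fixed $\delta>0$ (Corollary 3.2).
3. Given a balanced tree decomposition of width $O(w)$, a randomized method needs $O(nw^3\ln^3(2n)\sqrt{1+\kappa}\,L)$ expected operations (Theorem 5.3). For fixed $w$, this improves the two bounds of [16] by factors $\sqrt{n(1+\kappa)}$ and $n^{9/8}$, up to logarithms.

These results fall short of an improvement for all matrices. Without small separators, we do not lower the exponent $1/2$ of the handicap. The second bound is also slightly superpolynomial in $n$. We make no claim about bit complexity or about the quadratic local convergence proved in [11].

Several ideas are borrowed. The artificial variables of Section 2 are those of [14]. Nested bisection is used for fixed point problems in [8], and bisection on separators is used for stochastic games in [2]. What we add is a way of running it inside a long interior-point step, so that each bisection has length $O(\ell)$ whatever the size of the data and the final accuracy.

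The second method traces a piecewise linear path, as in [12] and [5]. Counting pivots after a random perturbation with a log-Lipschitz density comes from the analysis of the shadow vertex method [13], [3]. Representing the iterate implicitly on a tree follows [4].

We count arithmetic operations, comparisons and square roots on real numbers, as well as draws of uniform random numbers. The splitting or tree decomposition depends only on the sparsity pattern and is taken as given. The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, $u\circ v$ is the componentwise product, and $a_+=\max\{a,0\}$. Scalar functions act on vectors componentwise.

## 2. THE LONG-STEP ALGORITHM

We regard the residual $y=s-Mx-q$ as a variable. With $N=2n$, put

$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad p=\begin{pmatrix}s\\ \rho e-x\end{pmatrix},\qquad A=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad b=\begin{pmatrix}q\\ \rho e\end{pmatrix},$$

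so that $p=Az+b$. Call $(z,p)$ *admissible* if it satisfies this equation and is nonnegative.

**LEMMA 2.1.** *We have $A\in P_*(\kappa)$. Any two admissible pairs satisfy*

$$z^Tp'+p^Tz'\le(1+4\kappa)(z^Tp+z'^Tp'). \tag{2.1}$$

*If $(z,p)$ is admissible and $2(1+4\kappa)z^Tp\le\varepsilon$, then $(x,s)$ is an $\varepsilon$-solution.*

*Proof.* For a vector $(u,u')$, the products with indices $i$ and $n+i$ in (1.2) are $u_i[Mu]_i+u_iu_i'$ and $-u_iu_i'$. Their sum is $u_i[Mu]_i$, and their positive parts add up to at least $(u_i[Mu]_i)_+$. Hence $A\in P_*(\kappa)$.

To obtain (2.1), apply (1.2) for $A$ to $z-z'$ and use $(z_i-z_i')(p_i-p_i')\le z_ip_i+z_i'p_i'$. Finally, taking $z'=(x^*,0)$ gives

$$\tfrac{\rho}{2}\|y\|_1\le y^T(\rho e-x^*)\le(1+4\kappa)z^Tp\le\varepsilon/2.\qquad\square$$

Taking $x=\rho e/2$ and $y$ large gives a strictly positive admissible pair. We shall use the following facts from [14, Chapters 3 and 4].

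**(F)** *The principal minors of a $P_*(\kappa)$-matrix $A$ are nonnegative. If the set $\{z>0:Az+b>0\}$ is nonempty, then $z\mapsto z\circ(Az+b)$ maps it diffeomorphically onto $\mathbb R^N_{++}$.*

For $0<x<\rho e$ define

$$g(x)=\frac1{\rho e-x}-\frac1x,\qquad f(x,\mu)=Mx+q+\mu g(x),\qquad m_i=\min\{x_i,\rho-x_i\}.$$

The iterates will satisfy

$$m_i|f_i(x,\mu)|\le\mu/2,\qquad i=1,\dots,n. \tag{2.2}$$

Such a point determines an admissible pair. If $x_i\le\rho/2$, set $y_i=\mu/(\rho-x_i)$ and $s_i=\mu/x_i+f_i$. Otherwise set $s_i=\mu/x_i$ and $y_i=\mu/(\rho-x_i)-f_i$. Then $p=Az+b$ and

$$\mu/2\le z_jp_j\le3\mu/2,\qquad j=1,\dots,N. \tag{2.3}$$

Each iteration replaces $\mu$ by $\mu'=\mu/2$. By (F) there is an admissible pair with $z'\circ p'=\mu'e$, and its component $x'$ satisfies $f(x',\mu')=0$. Put

$$R_0=8n(1+4\kappa),\qquad R=8R_0^2,\qquad K=(1+4\kappa)R.$$

Then $K\ge512n^2$ and $\ln K=O(\ell)$.

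**LEMMA 2.2.** *If (2.2) holds, then the ratios $x_i'/x_i$ and $(\rho-x_i')/(\rho-x_i)$ lie in $[1/R_0,R_0]$.*

*Proof.* By (2.1) and (2.3), each of $z_j'p_j$ and $z_jp_j'$ is at most $4n(1+4\kappa)\mu$. Divide by $z_jp_j$ or by $z_j'p_j'$, both of which are at least $\mu/2$. □

Let $I_i$ be the interval of all $\xi$ for which $\xi/x_i$ and $(\rho-\xi)/(\rho-x_i)$ lie in $[1/(2R_0),2R_0]$. On $I_i$ we have $1/R\le m_i^2g'(\xi)\le R$. Let $\tilde g_i$ agree with $g$ on $I_i$, and extend it to $\mathbb R$ by its tangents at the endpoints. Define

$$F(u)=\frac1{\mu'}\,m\circ\big(M(x+m\circ u)+q\big)+\psi(u),\qquad \psi_i(u_i)=m_i\tilde g_i(x_i+m_iu_i). \tag{2.4}$$

Each $\psi_i$ has slopes in $[1/R,R]$. By Lemma 2.2, $F$ vanishes at the vector $u^*$ defined by $x'=x+m\circ u^*$. The matrix $\tilde M=\operatorname{Diag}(m)M\operatorname{Diag}(m)/\mu'$ satisfies (1.2). We put $H=\tilde M+I$.

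**LEMMA 2.3.** *Let $u$ and $u'$ agree outside an index set $C$. Put $\Delta=u'-u$ and $r=F(u')-F(u)$. Then*

$$\|\Delta\|^2\le K\sum_{j\in C}(\Delta_jr_j)_+,\qquad\text{and hence}\qquad\|\Delta\|\le K\|r_C\|, \tag{2.5a}$$

$$\|\Delta\|\le K\|[H\Delta]_C\|, \tag{2.5b}$$

$$\|r-H\Delta\|\le K\|\Delta\|. \tag{2.5c}$$

*Proof.* We have $r_j=[\tilde M\Delta]_j+d_j\Delta_j$ with $d_j\in[1/R,R]$, which gives (2.5c). Also $\Delta_j[\tilde M\Delta]_j\le(\Delta_jr_j)_+$. Thus (1.2) yields

$$\sum_jd_j\Delta_j^2\le(1+4\kappa)\sum_{j\in C}(\Delta_jr_j)_+,$$

and (2.5a) follows. The same argument with $d_j=1$ gives (2.5b). □

In particular, every principal submatrix of $H$ is nonsingular.

The entries of $\tilde M$ need not be bounded in terms of $K$. For this reason the two procedures below use linear corrections, and they end each bisection with an interpolation. Each procedure receives an index set, a vector $u$, and a bound $\beta>0$ on the norm of $F(u)$ over that set. To *repeat* a procedure means to call it on its own output, dividing the bound by $K$ each time.

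**SWEEP$(J,u,\beta)$.** If $J$ is empty, return $u$. Otherwise let $C_1,\dots,C_k$ be its blocks and put $u^0=u$. For $a=1,\dots,k$:

- change $u_{C_a}$ so that $[H(u-u^0)]_{C_a}=0$;
- apply BISECT to $C_a$ seven times, starting with the bound $K^5\beta$.

**BISECT$(C,u,\beta)$.** Put $i=i_C$ and $J=C\setminus\{i\}$. Let $v$ be the unit vector supported on $C$ with $v_i>0$ and $[Hv]_J=0$. For $|\sigma|\le K^4\beta$, obtain $u(\sigma)$ from $u+\sigma v$ by applying SWEEP to $J$ ten times, starting with the bound $K^6\beta$.

- Start from $\sigma^\pm=\pm K^4\beta$ and bisect, maintaining $F_i(u(\sigma^-))\le0<F_i(u(\sigma^+))$, until $\sigma^+-\sigma^-\le K^{-5}\beta$.
- With $u^\pm=u(\sigma^\pm)$, choose $\lambda\in[0,1]$ such that $\lambda F_i(u^+)+(1-\lambda)F_i(u^-)=0$. Return $\lambda u^++(1-\lambda)u^-$.

**LEMMA 2.4.** *Both procedures are well defined. Each changes only the components in its index set, and reduces the norm of $F$ over that set to at most $\beta/K$.*

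*Proof.* We use induction over the splitting. The empty set is trivial.

Consider BISECT, and assume that the assertion holds for SWEEP on $J$. By (2.5c),

$$\|F_J(u+\sigma v)\|\le\beta+K|\sigma|\le K^6\beta.$$

The ten sweeps therefore give

$$\|F_J(u(\sigma))\|\le K^{-4}\beta. \tag{2.6}$$

We first check the signs at the initial endpoints. Suppose $\sigma F_i(u(\sigma))\le0$, and put $\Delta=u(\sigma)-u$. Since $\Delta_i=\sigma v_i$, we have $\Delta_iF_i(u(\sigma))\le0$. Hence the sum in (2.5a) is at most

$$\|\Delta\|\big(\|F_C(u)\|+\|F_J(u(\sigma))\|\big)\le2\beta\|\Delta\|.$$

It follows that $\|\Delta\|\le2K\beta$, and (2.5c) gives $\|[H\Delta]_J\|\le4K^2\beta$. The vector $\Delta-\sigma v$ is supported on $J$, and $[Hv]_J=0$. By (2.5b) its norm is at most $4K^3\beta$. Thus $|\sigma|\le6K^3\beta<K^4\beta$, so the initial endpoints have the required signs.

At the end of the bisection, put $\hat u=u^-+(\sigma^+-\sigma^-)v$. By (2.6) and (2.5c), $\|F_J(\hat u)\|\le2K^{-4}\beta$. The vectors $\hat u$ and $u^+$ agree outside $J$, so (2.5a) gives $\|u^+-\hat u\|\le3K^{-3}\beta$. Consequently

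$$\|u^+-u^-\|\le4K^{-3}\beta.$$

Only $\psi$ is nonlinear in (2.4), and its components are increasing. So the value of $F$ at the returned point differs from $\lambda F(u^+)+(1-\lambda)F(u^-)$ by at most

$$\|\psi(u^+)-\psi(u^-)\|\le4K^{-2}\beta.$$

Its norm over $C$ is therefore at most $K^{-4}\beta+4K^{-2}\beta\le\beta/K$.

Now consider SWEEP, and assume that the assertion holds for BISECT on its blocks. Suppose that $\|F_{C_b}(u)\|\le K^{-2}\beta$ for all $b<a$. Put $B=C_1\cup\dots\cup C_{a-1}$ and $\Delta=u-u^0$. Then $\Delta$ is supported on $B$ and $\|F_B(u)-F_B(u^0)\|\le2\beta$. By (2.5a) and (2.5c),

$$\|[H\Delta]_B\|\le4K^2\beta.$$

Since $M_{BC_a}=0$, changes on $C_a$ do not affect the rows in $B$. After the linear correction, (2.5b) on $B\cup C_a$ gives $\|\Delta\|\le4K^3\beta$. Then (2.5c) gives

$$\|F_{C_a}(u)\|\le\beta+4K^4\beta\le K^5\beta.$$

Seven calls of BISECT reduce this to $K^{-2}\beta$. After the last block, $\|F_J(u)\|\le\sqrt n\,K^{-2}\beta\le\beta/K$. □

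**Algorithm 2.5.** *Set $x=\rho e/2$ and $\mu=\rho\Gamma$. Repeat A1 through A4.*

A1. *If $6n(1+4\kappa)\mu\le\varepsilon$, return the pair $(x,s)$ defined before (2.3).*

A2. *Form $F$ and $H$. Compute the vectors $v$ and the factorizations needed by the two procedures.*

A3. *Apply SWEEP to $\{1,\dots,n\}$ four times, starting with $u=0$ and the bound $K$.*

A4. *Replace $x$ by $x+m\circ u$ and $\mu$ by $\mu/2$.*

**THEOREM 2.6.** *Every iterate of Algorithm 2.5 satisfies $0<x<\rho e$ and (2.2).*

*Proof.* Initially $g(x)=0$ and $\|Mx+q\|_\infty\le\Gamma$, so (2.2) holds. Suppose it holds at the start of an iteration. Then

$$F(0)=\frac2\mu\,m\circ f(x,\mu)-m\circ g(x)$$

has components of modulus at most $2$, so $\|F(0)\|\le K$. By Lemma 2.4, step A3 gives $\|F(u)\|\le K^{-3}$. By (2.5a),

$$\|u-u^*\|\le K^{-2}\le1/(2R_0).$$

Together with Lemma 2.2, this shows that the new point $x^+$ has $x_i^+\in I_i$ for all $i$. Hence $\tilde g_i(x_i^+)=g(x_i^+)$ and $m_i^+\le2R_0m_i$. It follows that

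$$m_i^+|f_i(x^+,\mu')|\le2R_0\mu'|F_i(u)|\le\mu'/2.\qquad\square$$

## 3. GLOBAL CONVERGENCE AND DEPENDENCE ON THE HANDICAP

We can now prove the first main result.

**THEOREM 3.1.** *Under the standing assumptions, suppose that a splitting of $M$ of depth $h$ is given. There is an absolute constant $c$ such that the following hold.*

(i) *Algorithm 2.5 returns an $\varepsilon$-solution after at most $\lceil\log_2(6n(1+4\kappa)\rho\Gamma/\varepsilon)\rceil=O(L)$ iterations.*

(ii) *It uses $O(n^3(c\ell)^hL)$ operations.*

(iii) *If the splitting is symmetric and $M$ is stored by its nonzero entries, it uses $O(n(c\ell)^hL)$ operations.*

*Proof.* By Theorem 2.6 and (2.3), $z^Tp\le3n\mu$ at every iterate. Part (i) follows from Lemma 2.1.

One call of BISECT computes at most $9\log_2K+4$ vectors $u(\sigma)$. Each of these causes seventy calls on each block of the next level. Hence, in one iteration, a block at level $j\ge1$ receives at most $28(c_1\ell)^{j-1}$ calls, where $c_1\ge2$ is absolute. The blocks at any one level are disjoint.

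For (ii), step A2 costs $O(n^3)$ per level. With the factorizations available, the linear corrections in a sweep of $J$ cost $O(|J|^2)$, and an evaluation of $F_i$ costs $O(n)$. A call of BISECT on $C$ therefore costs $O(\ell n|C|)$, excluding its recursive calls of BISECT. Summing over the blocks gives $O(hn^3+n^2(c_1\ell)^h)$ operations per iteration.

For (iii), the linear corrections in SWEEP are zero. Regard the indices of $C\setminus\{i_C\}$ as the descendants of $i_C$. Every off-diagonal nonzero entry of $H$ then joins an ancestor and a descendant.

Eliminate descendants before ancestors. In $O(nh^2)$ operations this gives $H=H_1H_2$, where $H_1$ is unit lower triangular and $H_2$ is upper triangular with at most $h$ nonzero entries in each row. A block $C$ is closed under taking descendants, so $H_{CC}=[H_1]_{CC}[H_2]_{CC}$. Its last index is $i_C$. Thus $v$ is a multiple of the last column of $[H_2]_{CC}^{-1}$ and costs $O(h|C|)$ operations.

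Finally, row $i_C$ of $M$ has at most $|C|+h$ nonzero entries. A call of BISECT therefore costs $O(\ell(|C|+h))$, again excluding its recursive calls. One iteration costs $O(nh^2+nh(c_1\ell)^h)$. In both cases the powers of $h$ are absorbed by enlarging $c_1$. □

**COROLLARY 3.2.** *Let $w\ge1$ and $n\ge3$. Under the standing assumptions, suppose that $M$ has treewidth at most $w$, or that $M_{ij}=0$ whenever $j>i+w$. Then $M$ has a splitting of depth at most $(w+1)(1+\log_2n)$. Given this splitting, for fixed $w$ and any fixed $\delta>0$, Algorithm 2.5 uses*

$$n^{O(\ln\ln n)}(1+\kappa)^\delta L$$

*operations.*

*Proof.* In the first case, every induced subgraph has a set of at most $w+1$ vertices whose removal leaves components of at most half the size. In the second case, removing $w$ consecutive indices from the middle of an interval leaves a block lower triangular matrix with two blocks of at most half the size. In either case, remove these indices one at a time and continue recursively.

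For the operation count, use $(\delta\ell/h)^h\le\exp(\delta\ell)$. This gives

$$(c\ell)^h\le(ch/\delta)^h\,(3n(1+\kappa))^\delta,$$

and here $h=O(\ln n)$. □

For solvable problems with rational data of length $L_0$, one may take $\rho=2^{O(L_0)}$. By [7, Theorem 1.2] one may also take $\kappa=2^{O(L_0)}$. For fixed $w$, the operation count is then $L_0^{O(\ln n)}(1+\ln(1/\varepsilon))$, whatever the handicap.

## 4. THE POLYGONAL PATH

For band matrices of moderate handicap, the dependence on $n$ in Corollary 3.2 is poor. Our second method is meant for that case. It replaces the hyperbolas $z_ip_i=\mu$ by polygons, so that the linear system changes in only one index at a time.

Define $\varphi(k+f)=2^k(1+f)$ for integers $k$ and $0\le f\le1$. For $t=k+f$ we have

$$\varphi(t)\varphi(-t)=(1+f)(2-f)/2\in[1,9/8].$$

Given $\xi,\eta\in\mathbb R^N_{++}$ and $\theta>0$, consider the system

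$$p=Az+b,\qquad \theta z=\xi\circ\varphi(t),\qquad \theta p=\eta\circ\varphi(-t). \tag{4.1}$$

Put $\omega=\xi\circ\eta$ and $\hat z=\theta z$. On a *cell* $k+[0,1]^N$, with $k\in\mathbb Z^N$, the system becomes

$$(A+D)\hat z=a-\theta b,\qquad t_i=k_i-1+2^{-k_i}\hat z_i/\xi_i, \tag{4.2}$$

where $D=\operatorname{Diag}(2^{-2k_i-1}\eta_i/\xi_i)$ and $a_i=3\cdot2^{-k_i-1}\eta_i$. By (F), all principal minors of $A+D$ are positive.

**LEMMA 4.1.** *System (4.1) has exactly one solution. The function $t(\theta)$ is continuous and piecewise affine, with finitely many pieces on every compact subinterval of $(0,\infty)$.*

*Proof.* For two distinct solutions, every product $(z_i-z_i')(p_i-p_i')$ is nonpositive and at least one is negative. This contradicts (1.2) for $A$.

For existence, take $W$ with $\omega\le W\le9\omega/8$. By (F), the equation $\theta^2z\circ p=W$ determines $z$ continuously, and $\theta z=\xi\circ\varphi(t)$ then determines $t$. The map $W\mapsto\omega\circ\varphi(t)\circ\varphi(-t)$ sends this box continuously into itself. A Brouwer fixed point solves (4.1).

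When $\theta$ ranges over a compact interval, (F) shows that $t$ is bounded, so it meets finitely many cells. By (4.2) and uniqueness, each of them accounts for a closed interval on which $t$ is affine. □

A dot will denote differentiation with respect to $\lambda=\ln\theta$. Within a cell put $f=t-k$ and

$$\alpha_i=\frac1{1+f_i},\qquad\beta_i=\frac1{2-f_i},\qquad \tilde A=\operatorname{Diag}(p)^{-1}A\operatorname{Diag}(z),\qquad G=\operatorname{Diag}(\beta)+\tilde A\operatorname{Diag}(\alpha).$$

We have $\dot z_i/z_i=\alpha_i\dot t_i-1$ and $\dot p_i/p_i=-\beta_i\dot t_i-1$. Hence $\dot p=A\dot z$ takes the form

$$G\dot t=(\tilde A-I)e. \tag{4.3}$$

We also write $Y=\ln(\theta^2z\circ p)$. For fixed $\theta$, this vector determines $z$, $p$ and $\tilde A$.

**LEMMA 4.2.** (i) *We have $\det G>0$. If $\tilde A$ is held fixed and one pair $(\alpha_i,\beta_i)$ is replaced by another pair in $[1/2,1]^2$, then $\det G$ and $\dot t_i$ are multiplied by factors in $[1/2,2]$.*

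(ii) *We have*

$$\|\dot t\|_1\le V(Y):=3\Big((1+4\kappa)\sum_i\exp(Y_i)\sum_i\exp(-Y_i)\Big)^{1/2}.$$

*Proof.* In the expansion

$$\det G=\sum_{S}\det\tilde A_{SS}\prod_{j\in S}\alpha_j\prod_{j\notin S}\beta_j,$$

all terms are nonnegative and the term $S=\emptyset$ is positive. This proves the claims about $\det G$. Only column $i$ of $G$ depends on $(\alpha_i,\beta_i)$, so the numerator in Cramer's formula for $\dot t_i$ does not change. This proves (i).

For (ii), put $\zeta_i=\dot t_i-f_i+1/2$. Then

$$\theta^2\dot z_i\dot p_i=\frac{\omega_i}2(1+f_i-\dot t_i)(2-f_i+\dot t_i)=\frac{\omega_i}2\Big(\frac94-\zeta_i^2\Big).$$

Applying (1.2) for $A$ to $\dot z$ gives $\sum\omega_i\zeta_i^2\le\frac94(1+4\kappa)\sum\omega_i$. By the Cauchy–Schwarz inequality,

$$\|\dot t\|_1\le\frac N2+\|\zeta\|_1\le2\Big((1+4\kappa)\sum\omega_i\sum\omega_i^{-1}\Big)^{1/2}.$$

It remains to use $\omega_i\le\exp(Y_i)\le9\omega_i/8$. □

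From now on, the $2N$ numbers $\ln\xi_i$ and $\ln\eta_i$ are independent, each with density $\exp(-2|u|)$. Equivalently, each $\xi_i$ and $\eta_i$ is $U^{\pm1/2}$, with $U$ uniform on $(0,1)$ and a fair random sign. Then $\mathbb E\,\omega_i=\mathbb E\,\omega_i^{-1}=16/9$. By the Cauchy–Schwarz inequality, for every $\theta$,

$$\mathbb E\,V(Y)=O(N\sqrt{1+\kappa}). \tag{4.4}$$

**LEMMA 4.3.** *Fix $\theta$ and $i$. Let $\phi\ge0$ be measurable with period $1$ and mean $\bar\phi$. Let $\chi\ge0$ be a measurable function of $Y$ and of the $t_j$ with $j\ne i$. Then*

$$\mathbb E[\phi(t_i)\chi]\le32\,\bar\phi\,\mathbb E[\chi], \tag{4.5a}$$

$$\mathbb E[\phi(t_i)|\dot t_i|\chi]\le64\,\bar\phi\,\mathbb E[|\dot t_i|\chi]. \tag{4.5b}$$

*Proof.* By (F) and Lemma 4.1, the map

$$(Y,t)\mapsto(\ln\xi,\ln\eta)=\big(\ln(\theta z)-\ln\varphi(t),\ \ln(\theta p)-\ln\varphi(-t)\big)$$

is a locally Lipschitz bijection of $\mathbb R^{2N}$. It is smooth wherever no $t_j$ is an integer. The derivatives of $\ln z$ and $\ln p$ with respect to $Y$ are $(I+\tilde A)^{-1}$ and $\tilde A(I+\tilde A)^{-1}$. The Jacobian determinant is therefore $\det G/\det(I+\tilde A)$, and $(Y,t)$ has density

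$$\pi(Y,t)=\exp\big(-2\|\ln\xi\|_1-2\|\ln\eta\|_1\big)\,\frac{\det G}{\det(I+\tilde A)}.$$

Let $t_i$ vary between two consecutive integers, with the other arguments fixed. Each of $\ln\xi_i$ and $\ln\eta_i$ changes by at most $\ln2$. By Lemma 4.2(i), $\pi$ varies by a factor of at most $32$, and $\pi|\dot t_i|$ by a factor of at most $64$. Integrate over this interval, sum over all such intervals, and then integrate over the other arguments. □

Let $\langle u\rangle$ denote the distance from $u$ to the nearest integer. We shall follow the path between

$$\theta_0=(2^{11}N^3\rho\Gamma)^{-1/2}\qquad\text{and}\qquad\theta_1=(10N^3(1+4\kappa)/\varepsilon)^{1/2}.$$

Note that $\ln(\theta_1/\theta_0)=O(L)$. A *crossing* of index $i$ is a value $\theta\in[\theta_0,\theta_1]$ at which $t_i$ is an integer. Put

$$\chi_i=1+\#\{j\ne i:\langle t_j\rangle<3/N\},\qquad \Lambda=\int_{\ln\theta_0}^{\ln\theta_1}\sum_i\frac{\chi_i|\dot t_i|}{\langle t_i\rangle+1/N}\,d\lambda.$$

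Let $\Pi$ be the sum of $\chi_i$ over all indices $i$ and all their crossings.

**LEMMA 4.4.** *Almost surely there are finitely many crossings, no two coincide, and at each one the path passes into the adjacent cell. Moreover,*

$$\mathbb E\,\Pi=O(N\sqrt{1+\kappa}\,L),\qquad \mathbb E\,\Lambda=O(N\ln N\sqrt{1+\kappa}\,L).$$

*Proof.* For fixed $\theta$, almost surely no $t_i$ is an integer. By Fubini's theorem, almost surely no $t_i$ is an integer on a whole affine piece. The crossings are then finite in number.

If $i$ and $j$ cross together, then for all small $\zeta>0$ the set of $\lambda$ with $\langle t_i\rangle,\langle t_j\rangle\le\zeta$ has measure at least a fixed multiple of $\zeta$. By two applications of (4.5a), the expected measure of this set is $O(L\zeta^2)$. Fatou's lemma shows that simultaneous crossings have probability zero. At a single crossing, Lemma 4.2(i) shows that $\dot t_i$ has the same sign in both adjacent cells, so the path passes through.

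By (4.5a) and (4.4),

$$\mathbb E\big[V(Y)\,(1+\#\{j:\langle t_j\rangle<3/N\})\big]=O(N\sqrt{1+\kappa}).$$

Combining this with (4.5b) and Lemma 4.2(ii), we get

$$\mathbb E\int_{\ln\theta_0}^{\ln\theta_1}\sum_i\phi(t_i)|\dot t_i|\chi_i\,d\lambda=O(\bar\phi\,N\sqrt{1+\kappa}\,L). \tag{4.6}$$

The choice $\phi(u)=1/(\langle u\rangle+1/N)$ has $\bar\phi=O(\ln N)$ and gives the bound for $\Lambda$.

Next let $\phi$ equal $1/\zeta$ where $\langle u\rangle\le\zeta$, and zero elsewhere, so that $\bar\phi\le2$. Near a crossing of $i$, the value of $\chi_i$ is at least its value at the crossing, because it is defined by strict inequalities. The lower limit of the integral in (4.6), as $\zeta\to0$, is therefore at least $\Pi$. Fatou's lemma gives the bound for $\Pi$. □

## 5. NEARLY LINEAR COMPLEXITY

It remains to find the crossings without examining all $N$ components each time.

A graph of treewidth at most $w$, where $w\ge1$, has a rooted binary tree decomposition with $O(n)$ nodes, width at most $3w+2$ and logarithmic depth [1]. We call such a decomposition *balanced*, and assume that one is given for $M$. Adding $n+i$ to every bag that contains $i$ gives a decomposition for $A$. Let $d=O(\ln N)$ be its number of levels.

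We first find a starting point. Draw $\xi$ and $\eta$, and reject the draw unless all their components lie in $[1/(2N),2N]$. Solve (4.1) at $\theta_0$ with $M$ and $q$ replaced by zero, obtaining $t^0$. Then solve (4.2) with the true data for a cell containing $t^0$. Accept the draw if the resulting $t$ lies in the interior of that cell.

**LEMMA 5.1.** *A draw is accepted with probability at least $1/2$ and costs $O(nw^3+nL)$ operations. An accepted draw yields $t(\theta_0)$.*

*Proof.* The first test fails with probability at most $2N(2N)^{-2}\le1/4$. Suppose that it is passed.

The polygon equations make $s_i$ a decreasing function and $y_i$ an increasing function of $x_i\in(0,\rho)$. For $M=0$ and $q=0$ we must solve the scalar piecewise linear equations $s_i=y_i$. At a solution, $x_i/(\rho-x_i)$ lies between $(18N^4)^{-1}$ and $18N^4$. Hence $\|t^0\|_\infty=O(L)$, and scanning $O(L)$ breakpoints solves each equation. Block elimination solves (4.2) in $O(nw^3)$ operations.

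At the true point $t(\theta_0)$ we have $|s_i-y_i|\le\Gamma$ and

$$s_i,\,y_i\ge(4N^2\theta_0^2\rho)^{-1}=2^9N\Gamma.$$

Thus $|\ln s_i-\ln y_i|\le2^{-9}/N$. These two logarithms move in opposite directions with $x_i$, and they are equal at $t^0$. So each differs from its value at $t^0$ by at most $2^{-9}/N$. Since $(\ln\varphi)'\ge1/2$, we obtain

$$\|t(\theta_0)-t^0\|_\infty\le2^{-8}/N.$$

The draw is therefore accepted unless $\langle t_i(\theta_0)\rangle\le2^{-8}/N$ for some $i$. By (4.5a), this event has unconditional probability at most $1/4$. The last assertion follows from uniqueness. □

An index is *owned* by the highest node whose bag contains it. For a node $\nu$, let $T_\nu$ be the set of indices owned in its subtree. Let $B_\nu$ be the set of indices in its bag that it does not own. The rows $T_\nu$ of (4.2) involve only $T_\nu\cup B_\nu$. They determine $\hat z_{T_\nu}$ as an affine function of $(\hat z_{B_\nu},\theta)$.

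Each index carries a reference value $\bar t_i$, which is a present or past value of $t_i$, and a radius $r_i=\langle\bar t_i\rangle+1/N$. Each node $\nu$ keeps three objects:

- the Schur complement contribution of $T_\nu$ to the rows $B_\nu$ of (4.2), including the right-hand side;
- the affine map $P_\nu$ from $(\hat z_{B_\nu},\theta)$ to the values of $\hat z$ on its bag;
- the quadratic form $Q_\nu$ that sends an increment of $(\hat z_{B_\nu},\theta)$ to $\sum_{i\in T_\nu}(\Delta t_i/r_i)^2$.

These are matrices of order $O(w)$. They depend only on the $k_i$ and $r_i$ with $i\in T_\nu$. One block elimination gives the first two from the children's Schur complements. Composing the children's forms with the linear part of $P_\nu$, and adding the terms of the owned indices, gives $Q_\nu$. The cost is $O(w^3)$ per node.

Each node also keeps a *stamp* $\theta_\nu$ and the exact values of $\hat z(\theta_\nu)$ on its bag. With $\gamma=1/(4d)$, we require the following before each step.

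**(I1)** The stamp of the root is the current $\theta$, and no stamp exceeds that of the parent. For $i\in T_\nu$, neither $k_i$ nor $\bar t_i$ has been changed at a parameter value larger than $\theta_\nu$.

**(I2)** If $\nu'$ is the parent of $\nu$, then
$$\sum_{i\in T_\nu}\big(t_i(\theta_{\nu'})-t_i(\theta_\nu)\big)^2/r_i^2\le\gamma^2.$$

**(I3)** If $\nu$ owns $i$, then $|t_i(\theta_\nu)-\bar t_i|\le r_i/4$.

By (I1), the left side of (I2) is $Q_\nu$ evaluated at a difference of stored values. It can therefore be tested in $O(w^2)$ operations.

To *refresh* a node, copy the stamp and the values on $B_\nu$ from its parent, and apply $P_\nu$. For the root, use the current $\theta$. A refresh costs $O(w^2)$.

To *reset* an index $i$, first refresh the nodes from the root down to its owner. Then set $\bar t_i=t_i$, and at a crossing of $i$ move $k_i$ to the next cell. Finally recompute the matrices on this path from the bottom up. A reset costs $O(dw^3)$. Both operations preserve (I1).

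We maintain the list $Z=\{i:r_i\le2/N\}$.

**Algorithm 5.2.** *Draw $\xi,\eta$ until a draw is accepted. Set $\theta$ and all stamps equal to $\theta_0$, set $\bar t=t(\theta_0)$, and compute the stored data. Repeat B1 through B4.*

B1. *For each $i\in Z$, compute the affine function $t_i(\theta)$ for the current cell, by applying the maps $P_\nu$ from the root to its owner.*

B2. *Increase $\theta$ until the form $Q$ of the root takes the value $\gamma^2$ on the increment, or an index of $Z$ is about to leave the cell, or $\theta=\theta_1$, whichever happens first.*

B3. *If $\theta=\theta_1$, solve (4.2) and return $(x,s)$. Otherwise refresh the root, and reset the crossing index if there is one.*

B4. *Keep a list of refreshed nodes that have not yet been examined. While it is nonempty, remove a node and test (I3) for its owned indices and (I2) for its children. Immediately reset any index that fails, and refresh any child that fails.*

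**THEOREM 5.3.** *Under the standing assumptions, suppose that $M$ has treewidth at most $w\ge1$, that it is stored by its nonzero entries, and that a balanced tree decomposition is given. With probability one, Algorithm 5.2 returns an $\varepsilon$-solution. Its expected number of operations is*

$$O\big(nw^3\ln^3(2n)\,\sqrt{1+\kappa}\,L\big).$$

*Proof.* We work on the event of probability one described in Lemma 4.4.

Suppose (I1)–(I3) hold before a step. Add (I3), the bounds (I2) between the owner of $i$ and the root, and the bound imposed in B2. Throughout the step, the affine solution of (4.2) satisfies

$$|t_i-\bar t_i|\le r_i/4+d\gamma r_i=r_i/2. \tag{5.1}$$

If $i\notin Z$, then $\langle\bar t_i\rangle=r_i-1/N>r_i/2$, so $t_i$ reaches no integer. The indices in $Z$ are tested explicitly. Thus the affine solution stays in its cell, and by Lemma 4.1 it is the true path.

Inequality (5.1) also gives, throughout the step,

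$$\langle t_i\rangle+1/N\le\tfrac32r_i\quad\text{for all }i,\qquad \langle t_j\rangle\le2/N\quad\text{for }j\in Z. \tag{5.2}$$

In particular, $1+|Z|\le2\chi_i$ for every $i$.

Condition (I2) can become false only when the parent is refreshed. Indeed, a reset changes the forms only at nodes whose stamps are all current. Condition (I3) can become false only when the owner is refreshed. Hence all three conditions hold again when B4 ends. We now count the work, which also shows that B4 and the algorithm terminate.

*Steps.* A step, apart from its resets and B4, costs $O((1+|Z|)dw^2)$. If it ends because $Q=\gamma^2$, then $\sum_i|\Delta t_i|/r_i\ge\gamma$. By (5.2), it contributes at least $\gamma(1+|Z|)/3$ to $\Lambda$. If it ends at a crossing, it contributes at least $(1+|Z|)/2$ to $\Pi$. The last step has $|Z|\le N$. The total cost of the steps is

$$O\big(dw^2(d\Lambda+\Pi+N)\big).$$

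*Resets.* If (I3) fails for $i$, then $t_i$ has moved by more than $r_i/4$ since $\bar t_i$ was last set. By (5.2), the term $i$ of $\Lambda$ has gained at least $1/6$ in that time. So there are at most $6\Lambda+\Pi$ resets. Including the tests they cause, they cost

$$O\big(dw^3(\Lambda+\Pi)\big).$$

*Other refreshes.* If (I2) fails at $\nu$, then

$$\sum_{i\in T_\nu}|t_i(\theta_{\nu'})-t_i(\theta_\nu)|/r_i>\gamma.$$

By (I1), these radii were constant on $(\theta_\nu,\theta_{\nu'})$. By (5.2), the indices in $T_\nu$ contribute at least $2\gamma/3$ to $\Lambda$ on that interval. For a fixed node these intervals are disjoint, and each index belongs to at most $d$ sets $T_\nu$. There are therefore $O(d^2\Lambda)$ such refreshes. With their tests they cost $O(d^2w^2\Lambda)$.

Building the stored data and computing the output cost $O(nw^3)$. By Lemma 5.1, the expected number of draws is at most two, and conditioning on acceptance at most doubles the expectations of $\Lambda$ and $\Pi$. Lemma 4.4 now gives the stated bound.

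Finally, an accepted draw has $\omega_i\le4N^2$ for all $i$. At $\theta_1$ we therefore have

$$z^Tp\le5N^3\theta_1^{-2}=\frac{\varepsilon}{2(1+4\kappa)},$$

and Lemma 2.1 shows that the output is an $\varepsilon$-solution. □
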